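# On the Size of the Conservation Obstruction in the Auction of Ideas

Claude

*Autonomous unpublished manuscript*

## Abstract

In Karpowicz's auction of ideas, sources that contest the same facts cannot report truthfully, produce the best answer, and balance their information contributions. This paper asks how large the imbalance must be and which feature of the available answers decides it. We take $n$ sources, finitely many facts, and any family of equally accurate responses. The deciding feature is one integer $s$, the largest number of facts exchanged along an edge of the convex hull of the responses. The least imbalance of a Groves mechanism is $n^{1-1/(4s)}$ up to logarithmic factors. We also determine, to the same precision, how it trades off against the loss a source can be made to bear.

When facts are either known or unknown, there are truthful mechanisms outside the Groves family. They escape the impossibility for large $n$ exactly when the responses are the bases of a matroid. For every other family the imbalance is at least $n^{5/8-o(1)}$, and it has order $n$ if every source must be willing to participate.

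## 1. Introduction

Karpowicz (2025) models a language model as a group of sources bidding to shape a response. He proves that truthfulness, conservation, participation and optimality are incompatible when knowledge is contested. The proof exhibits a quantity $\Omega$, the conservation obstruction, that no choice of side-payments can cancel.

That argument does not measure the failure. Side-payments might cancel nearly all of $\Omega$, as they do in large auctions of a single item. The argument also gives little guidance on which responses a model should be allowed to choose from. We show that the geometry of those responses determines the size of the failure.

**Terminology Note.** *Imbalance* means the largest absolute value of the sum of transfers, over all knowledge profiles. It describes the accounting in the idealized auction. It is not a rate of factual error.

### 1.1 An Example

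A model must describe a medicine in two facts. Four true facts are available: the dose, the schedule, a side effect, and an interaction. Each source knows some of them and wants those included.

**Fixed templates.** The model may state either the dose and schedule, or the side effect and interaction. A source that knows only the dose can gain by claiming the schedule too, so transfers are needed. The best Groves transfers leave an imbalance of order $n^{7/8}$, and no other truthful transfers balance for large $n$.

**Free composition.** The model may state any two facts. The Groves exponent falls to $3/4$. Moreover, stating the two most reported facts is now truthful with no transfers at all.

All these answers are equally accurate. The difference is that the second model can change its answer one fact at a time.

### 1.2 The Main Result

**Theorem (stated informally).** *Let $s$ be the largest number of facts exchanged between adjacent responses. Among truthful and optimal mechanisms, the least imbalance is as follows.*

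| Mechanisms allowed | Matroids ($s=1$) | All other families ($s\ge2$) |
|---|---|---|
| Groves | $n^{3/4+o(1)}$ | $n^{1-1/(4s)+o(1)}$ |
| Groves, with participation | $\Theta(n)$ | $\Theta(n)$ |
| All | $0$ | at least $n^{1-3/(4s)-o(1)}$ |
| All, with participation | $0$ | $\Theta(n)$ |

The exponent has a short explanation. Cancelling $\Omega$ requires undoing a convolution with the empirical distribution of reports. Along a longest edge, the Fourier transform of that distribution can vanish to order $2s$. Side-payments can track the distribution only to accuracy $n^{-1/2}$, so a band of frequencies of width $n^{-1/(4s)}$ remains uncancelled.

### 1.3 Paper Organization

Sections 2 and 3 discuss earlier work and our contributions. Section 4 fixes the model. Section 5 determines the imbalance of Groves mechanisms, and Section 6 treats all truthful mechanisms. Section 7 discusses what remains open, and Section 8 concludes.

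## 2. Related Work

### 2.1 Impossibility of Exact Balance

On convex type spaces, truthful and efficient mechanisms use the transfers of Groves (1973); see Green and Laffont (1977) and Holmström (1979). Walker (1980) ruled out balance by an alternating sum over a box of profiles. Karpowicz (2025) uses such a sum to define contested knowledge. Nath and Sandholm (2019) bound a combination of inefficiency and imbalance from below for interval valuations. In our units their bound is a constant.

### 2.2 Approximate Balance

Moulin (2009) and Guo and Conitzer (2009) found optimal rebates for auctions of identical items. For a binary public project, Naroditskiy et al. (2012) proposed estimating a missing report by resampling the others. Guo (2019) obtained asymptotic optimality for types of bounded precision, where the difficult profiles have only boundedly many nonzero reports.

The closest work is Guo (2026). For two alternatives and real types, he achieves an imbalance of $O(n/\log\log n)$ times the mean report. He iterates the resampling and analyzes it through the empirical characteristic function. Our upper bound shares that Fourier viewpoint. We treat combinatorial sets of alternatives on a discrete domain, obtain power savings, and prove lower bounds with matching exponents.

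### 2.3 Matroids and Analytic Tools

Selecting the most approved candidates is well known to be strategyproof for cardinality utilities (Lackner and Skowron, 2023). The easy half of our matroid theorem extends this by a standard exchange argument, for which we claim no novelty. Matroids also delimit the proportionality guarantees of Masařík, Pierczyński and Skowron (2023).

Our lower bounds use the duality between uniform approximation and indistinguishable distributions (Bogdanov et al., 2016), with test functions built from the decomposition of Hoeffding (1948). Estimating small values of a polynomial one variable at a time is familiar from the theory of Mahler measure (Lawton, 1983).

## 3. Main Contributions

**The longest-edge law.** Theorem 1 gives the exact growth exponent of the obstruction for every family of equally accurate responses.

**The price of participation.** Karpowicz notes that his proof does not use participation. We show that it changes the order of the imbalance, and Theorem 1 gives the whole trade-off.

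**The limits of the mixed difference.** The test for contestation certifies an imbalance of at most $O(\sqrt n)$ (Proposition 6), although the true exponent is always at least $3/4$.

**The matroid dichotomy.** Theorem 7 identifies the families on which all four properties can hold and gives polynomial lower bounds for all the others.

## 4. Theoretical Framework

### 4.1 Knowledge and Responses

Fix a query and a set of $d$ facts with counting measure. We identify sets with their indicator vectors. Source $i$ privately holds $\theta_i\in\{0,1\}^d$, and we write $\sigma=\sum_i\theta_i$.

We identify a response with the set $r$ of facts on which it agrees with the ground truth. In Karpowicz's notation this is the complement of $K(r)\triangle T(q)$. His hallucination cost and valuations become

$$J(r)=d-|r|,\qquad v_i(r,\theta_i)=d-|\theta_i|+\langle\theta_i,r\rangle .$$

**Definition 1 (Response Space and Swap Number).** A *response space* $\mathcal R$ is a family of at least two responses, all of the same size $k$. Two responses are *adjacent* if they span an edge of the convex hull of $\mathcal R$. Equivalently, some real weighting of the facts makes exactly those two best. We write $m$ for the number of edges. The *swap number* is

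$$s=\max\{|r\setminus r'|: r,r'\text{ adjacent}\}.$$

By Gelfand, Goresky, MacPherson and Serganova (1987), $s=1$ if and only if $\mathcal R$ is the set of bases of a matroid.

Throughout, $d$ and $\mathcal R$ are fixed. Positive constants $c,C$ may depend on them and may change from line to line.

### 4.2 Properties of Mechanisms

A mechanism selects $g(\theta)\in\mathcal R$ and charges transfers $p_i(\theta)$. Source $i$ has utility $v_i-p_i$. The four properties are the following.

1. **Truthfulness:** reporting $\theta_i$ is a dominant strategy.
2. **Conservation:** $\sum_i p_i(\theta)=0$ for all $\theta$.
3. **Participation:** truthful utilities are nonnegative.
4. **Optimality:** $g(\theta)$ attains $F(\sigma):=\max_{r\in\mathcal R}\langle\sigma,r\rangle$.

A *Groves mechanism* is an optimal mechanism with transfers

$$p_i=\chi_i+h_i(\theta_{-i}),\qquad \chi_i=F(\sigma-\theta_i)-F(\sigma)+\langle\theta_i,g(\theta)\rangle ,$$

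where the side-payments $h_i$ are arbitrary. Every such mechanism is truthful. The pivotal charge $\chi_i$ satisfies $0\le\chi_i\le\langle\theta_i,g\rangle\le\min\{k,v_i\}$. Hence the *pivotal mechanism*, with $h_i=0$, satisfies participation.

**Definition 2 (Least Imbalance).** The imbalance of a mechanism is $\max_\theta|\sum_i p_i(\theta)|$. For $B\in[0,\infty]$, let $D_n(B)$ be the least imbalance of a Groves mechanism whose truthful utilities are all at least $-B$. Put $D_n=D_n(\infty)$.

Karpowicz's obstruction $\Omega$ equals $(n-1)F(\sigma)$ plus a sum of functions of single sources. Therefore, for $n\ge2$,

$$D_n=\min_{h}\max_\theta\Big|\Omega(\theta)-\sum_i h_i(\theta_{-i})\Big|.$$

Groves transfers are forced if the mechanism must remain truthful and optimal for partial knowledge $\theta_i\in[0,1]^d$ (Holmström, 1979). So $D_n$ is also the least imbalance of such a mechanism on profiles of whole facts.

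## 5. The Longest-Edge Theorem

**Theorem 1 (Longest-Edge Law).** *For all sufficiently large $n$ and all $B\in[0,\infty]$,*

$$c\,\frac n{L_*}\le D_n(B)\le C(\log n)^{4m}\frac n{L_*},\qquad L_*=\min\Big\{n^{1/(4s)},\,(1+B)^{1/(2s-1)}\Big\}.$$

*In particular, $D_n=n^{1-1/(4s)+o(1)}$. Also $D_n(0)=\Theta(n)$. If $|\mathcal R|=2$, the logarithmic factor can be omitted.*

The claim about $D_n(0)$ follows from the lower bound and the pivotal mechanism. In both proofs we write $L_0=n^{1/(4s)}$.

### 5.1 Proof I: Constructing the Side-Payments

We first express the pivotal charge through the margins between adjacent responses. We then approximately invert a convolution in those margins.

Let $A$ be the $m\times d$ matrix with one row $r-r'$ for each edge. Then $Ax\in[-s,s]^m$ for every $x\in\{0,1\}^d$. Break ties by choosing the response that maximizes $\langle\sigma+\beta,r\rangle$, where $\beta_j=2^{-j}$. The numbers $\langle\beta,r\rangle$ are distinct and lie in $[0,1)$, so this response is unique and optimal.

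**Lemma 2 (Only Close Margins Matter).** *For $\sigma\in\mathbb Z^d$ and $x\in\{0,1\}^d$, the chosen response and the differences $F(\sigma\pm x)-F(\sigma)$ depend on $\sigma$ only through $A\sigma$ with its entries clipped to $[-s-1,s+1]$.*

*Proof.* A vertex of a polytope maximizes a linear function exactly when no neighbor is better. So the set of maximizers of any weight vector $\omega$ is determined by the signs of the entries of $A\omega$. The clipped vector determines these signs for $\omega=\sigma+\beta$ and for $\omega=\sigma\pm\lambda x$ with $0\le\lambda\le1$. Finally,

$$F(\sigma\pm x)-F(\sigma)=\pm\int_0^1\langle x,r_\lambda\rangle\,d\lambda,$$

where $r_\lambda$ is any maximizer for $\sigma\pm\lambda x$. ∎

Thus $\chi_i=b_{\theta_i}(A\sigma)$, where each $b_x\colon\mathbb Z^m\to[0,k]$ depends only on the clipped argument. We give clipped patterns that never occur the value zero. We then truncate $b_x$ to $[-sn,sn]^m$, which contains $A\sigma$ for every profile.

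Now $b_x$ is a combination, with bounded coefficients, of at most $(2s+3)^m$ indicators of boxes. Summing geometric series gives

$$b_x(y)=\int_{[-\pi,\pi]^m}\hat b_x(t)e^{\mathrm i\langle t,y\rangle}dt,\qquad |\hat b_x(t)|\le C\prod_{j=1}^mW(t_j),\quad W(t)=\min\{n,1/|t|\}. \tag{1}$$

**Lemma 3 (Negative Moments).** *Let $P$ be a trigonometric polynomial in $m$ variables with frequencies in $\{-s,\dots,s\}^m$ and $P(0)\neq0$. Let $0<\alpha<1$ and $\gamma=\alpha/(2s)$. Then*

$$\int_{[-\pi,\pi]^m}|P(t)|^{-\gamma}\prod_jW(t_j)\,dt\le\Big(\frac{C\log n}{1-\alpha}\Big)^m|P(0)|^{-\gamma}.$$

*Proof.* For complex $\zeta\ne1$ put $f_\zeta(t)=|1-\zeta|/|e^{\mathrm it}-\zeta|$. We claim that, for $0<\ell\le\pi$,

$$\frac1\ell\int_{-\ell}^{\ell}f_\zeta^\alpha\,dt\le\frac{4\pi}{1-\alpha}.$$

If $|1-\zeta|\ge2\ell$, then $f_\zeta\le2$ on the interval. Otherwise let $e^{\mathrm it_0}$ be a point of the unit circle nearest to $\zeta$. Then $|e^{\mathrm it}-\zeta|\ge\frac12|e^{\mathrm it}-e^{\mathrm it_0}|$, so $f_\zeta(t)\le2\pi\ell/\operatorname{dist}(t,t_0+2\pi\mathbb Z)$. The resulting integral is largest when $t_0=0$, which gives the claim.

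The weight $W$ is bounded by a sum of $O(\log n)$ functions $(\pi/\ell)\mathbf 1_{[-\ell,\ell]}$, with $\ell=\pi,\pi/2,\pi/4,\dots$. Hence $\int Wf_\zeta^\alpha\le C\log n/(1-\alpha)$.

For $m=1$, factor $e^{\mathrm ist}P(t)$ as a polynomial in $e^{\mathrm it}$. This writes $|P(0)/P(t)|$ as a product of $2s$ factors, each equal to $1$ or to some $f_\zeta$. By the arithmetic–geometric mean inequality, its $\gamma$-th power is at most the average of their $\alpha$-th powers. This proves the case $m=1$.

For general $m$, integrate over $t_m,\dots,t_1$ in turn. Each step sets one variable to zero and costs a factor $C\log n/(1-\alpha)$. The one-variable inequality holds trivially wherever its right side is infinite. ∎

**Lemma 4 (Approximate Deconvolution).** *Let $n\ge3$, $\Lambda=(\log n)^{2m}$ and $1\le L\le L_0$. For every probability vector $\mu$ on $\{0,1\}^d$ there is $u_\mu\colon\mathbb Z^m\to\mathbb R$ such that, for all $y$,*

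$$|u_\mu(y)|\le C\Lambda L^{2s-1},\qquad\Big|\sum_x\mu_x\big(b_x(y)-u_\mu(y-Ax)\big)\Big|\le\frac{C\Lambda}L .$$

*If $|\mathcal R|=2$, this holds with $\Lambda=1$.*

*Proof.* Put $\hat b=\sum_x\mu_x\hat b_x$, $P(t)=\sum_x\mu_xe^{-\mathrm i\langle t,Ax\rangle}$ and $\delta=L^{-2s}$. Define

$$u_\mu(y)=\int_{|P|\ge\delta}\frac{\hat b(t)}{P(t)}e^{\mathrm i\langle t,y\rangle}dt .$$

This is real by the symmetry $t\mapsto-t$. The two quantities in the lemma are at most

$$\int_{|P|\ge\delta}\frac{|\hat b|}{|P|}\le\delta^{\gamma-1}I\quad\text{and}\quad\int_{|P|<\delta}|\hat b|\le\delta^\gamma I,\qquad\text{where } I=\int|\hat b|\,|P|^{-\gamma}. \tag{2}$$

Take $\alpha=1-1/\log n$. Since $P(0)=1$, Lemma 3 and (1) give $I\le C\Lambda$. Also $\delta^\gamma=L^{-\alpha}\le e/L$. Both bounds follow.

If $|\mathcal R|=2$, then $m=1$ and $b_x$ is supported in $[-s,s]$, so $\hat b$ is bounded. Suppose $|P(t)|<\eta^{2s}$ with $\eta\le1/2$. Then some root satisfies $|e^{\mathrm it}-\zeta|<\eta|1-\zeta|$, and hence $|e^{\mathrm it}-\zeta|<4\eta$. So $\{|P|<\varepsilon\}$ has measure at most $C\varepsilon^{1/(2s)}$ for every $\varepsilon>0$. This bounds the second integral in (2) by $C/L$. Summing over dyadic ranges of $|P|$ bounds the first by $CL^{2s-1}$. ∎

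We would like to use $u_\mu$ with $\mu$ the empirical distribution of reports. That distribution depends on a source's own report, so we blur it.

*Proof of the upper bound in Theorem 1.* Let $N$ be the histogram of all reports, a vector with $2^d$ entries. Let $N^{-i}$ omit source $i$. Let $Y$ have $2^d$ independent entries, each uniform on $\{1,\dots,\lceil\sqrt n\rceil\}$. Write $[z]=z/\|z\|_1$ and set

$$h_i(\theta_{-i})=-\mathbb E_Y\,u_{[N^{-i}+Y]}\big(A(\sigma-\theta_i)\big).$$

This is a deterministic function of $\theta_{-i}$. It is bounded by $U=C_1\Lambda L^{2s-1}$, where $C_1\ge1$ is the constant of Lemma 4.

The laws of $N^{-i}+Y$ and $N+Y$ are within $n^{-1/2}$ in total variation. With $\mu=[N+Y]$ and $y=A\sigma$, it follows that

$$\frac1n\sum_ip_i=\mathbb E_Y\sum_x\frac{N_x}n\big(b_x(y)-u_\mu(y-Ax)\big)+O(U/\sqrt n).$$

Since $\|\mu-N/n\|_1\le C/\sqrt n$, replacing $N_x/n$ by $\mu_x$ costs another $O(U/\sqrt n)$. Lemma 4 and $L^{2s}\le\sqrt n$ now bound the imbalance by $Cn\Lambda/L$. All truthful utilities are at least $-U$.

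If $L_*\ge2C_1\Lambda$, choose $L=L_*/(2C_1\Lambda)$. Then $B\ge1$ and $U\le(1+B)/2\le B$, and the imbalance is at most $Cn\Lambda^2/L_*$. Otherwise the pivotal mechanism, with imbalance at most $kn$, already meets this bound. ∎

### 5.2 Proof II: A Contest Along the Longest Edge

We draw a random profile that keeps two adjacent responses nearly tied. We then average the transfers against an oscillating test that removes the side-payments.

Fix adjacent $r,r'$ with $|r\setminus r'|=s$, and put $a=r-r'$. Choose $\omega$ with $\|\omega\|_1<1$ whose maximizers are exactly $r$ and $r'$. In particular, $\langle\omega,a\rangle=0$. Draw the types independently with

$$\Pr(\theta_i=x)=2^{-d}\big(1+\langle\omega,2x-\mathbf 1\rangle\big).$$

Put $X_i=\langle\theta_i,a\rangle$ and $S=\sum_iX_i$. This law has two useful features.

First, $X_i+s$ is binomial with parameters $2s$ and $1/2$. Indeed, for uniform $x$, symmetry gives $\mathbb E[2x-\mathbf 1\mid\langle x,a\rangle]=a\langle x,a\rangle/s$. This vector is orthogonal to $\omega$, so the tilt leaves the law of $\langle x,a\rangle$ unchanged. Consequently, for complex $z$,

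$$\mathbb Ee^{\pm\mathrm i(\pi+z)X_i}=\sin^{2s}(z/2),\qquad\max_y\Pr(S=y)=\Pr(S=0)=\Theta(n^{-1/2}). \tag{3}$$

Second, $\mathbb E\theta_i=(\mathbf 1+\omega)/2$. All responses have the same size, so $r$ and $r'$ beat every other response in expectation. Let $\mathcal G_i$ be the event that $\langle\sigma-\theta_i,r-r''\rangle>k$ for every $r''\in\mathcal R\setminus\{r,r'\}$. It depends only on $\theta_{-i}$. On this event only $r$ and $r'$ can be optimal, whatever source $i$ reports. By Hoeffding's inequality, $\mathcal G=\bigcap_i\mathcal G_i$ fails with probability at most $Ce^{-cn}$.

For a smooth function $\psi$ supported in $[-1,1]$ and a width $L\ge1$, define

$$H(z)=\prod_{i=1}^n\Big(e^{\mathrm i(\pi+z)X_i}-\sin^{2s}(z/2)\Big),$$

$$w=\int\psi(u)H(u/L)\,du,\qquad w^0=(-1)^S\int\psi(u)e^{\mathrm iuS/L}du .$$

Constants may now also depend on $\psi$.

**Lemma 5 (Two Tests).** *There is a random variable $Q\ge1$, with $\mathbb EQ^2\le C$ and $\mathbb E[Q\mathbf 1_{S=y}]\le C/\sqrt n$ for all $y$, such that the following hold.*

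*(a) If $L\ge L_0$, then $|w|\le CQ$ and $\mathbb E|w|\le CL/\sqrt n$. Moreover $\mathbb E[w\,h(\theta_{-i})]=0$ for every $i$ and $h$.*

*(b) If $|S|\le2s$, then $|H(z)|\le CQ$ for all complex $|z|\le2/L_0$.*

*(c) For all $L\ge1$, we have $|w^0|\le C$ and $\mathbb E|w^0|\le CL/\sqrt n$. If $\sum_i|h_i(\theta_{-i})|\le nU$ at every profile, then*

$$\Big|\mathbb E\Big[w^0\sum_ih_i\Big]\Big|\le C\sqrt n\,UL^{1-2s}.$$

*Proof.* Let $n_x$ count the sources with $X_i=x$, and put $Z=n^{-1/2}\sum_{x=-s}^s|n_x-\mathbb En_x|$. By Hoeffding's inequality, each exponential moment of $Z$ is bounded uniformly in $n$. Write

$$H(z)=(-1)^Se^{\mathrm izS}\Pi(z),\qquad\Pi(z)=\prod_i(1-\xi_i),\quad\xi_i=\sin^{2s}(z/2)\,e^{-\mathrm i(\pi+z)X_i}.$$

For $|z|\le2/L_0$ we have $|\sin^{2s}(z/2)|\le C/\sqrt n$. Thus $\sum|\xi_i|^2\le C$, and (3) gives $\sum\xi_i=n\sin^{4s}(z/2)+O(Z)=O(1+Z)$. Since $|1-\xi|\le\exp(-\operatorname{Re}\xi+|\xi|^2/2)$, we obtain

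$$|\Pi(z)|\le Q:=e^{C(1+Z)}.$$

This proves (b) and $\mathbb EQ^2\le C$.

Split the sources into two halves, and define $Z'$ and $Z''$ from their counts in the same way. Then $e^{CZ}\le e^{2CZ'}+e^{2CZ''}$. Given either half, $S=y$ has probability at most $C/\sqrt n$. Hence $\mathbb E[Q\mathbf 1_{S=y}]\le C/\sqrt n$.

For (a), each factor of $H$ has mean zero by (3), which gives the orthogonality. By Cauchy's estimates, the first two derivatives of $u\mapsto\Pi(u/L)$ are at most $CQ$ on $[-1,1]$. Two integrations by parts give $|w|\le CQ(1+|S|/L)^{-2}$. Summing over the values of $S$ bounds $\mathbb E|w|$.

For (c), the same integration gives $|w^0|\le C(1+|S|/L)^{-2}$. Also

$$\mathbb E[w^0\mid\theta_{-i}]=(-1)^{S-X_i}\int\psi(u)\sin^{2s}\!\Big(\frac u{2L}\Big)e^{\mathrm iu(S-X_i)/L}du .$$

The sine factor and its first two derivatives are $O(L^{-2s})$. Since $|X_i|\le s$, this conditional expectation has modulus at most $CL^{-2s}(1+|S|/L)^{-2}$. Multiply by $|h_i|$, sum over $i$, and take expectations using (3). ∎

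*Proof of the lower bound in Theorem 1.* Take a Groves mechanism with imbalance $D$. On $\mathcal G$, its total pivotal charge is

$$V=\sum_i(S-X_i)_+-(n-1)S_+ .$$

Here $|V|\le Cn$, and $V=0$ when $|S|\ge s$. By Cauchy–Schwarz, replacing $\sum_i\chi_i$ by $V$ changes its expectation against $w$ or $w^0$ by an exponentially small amount.

We have $\mathbb E(-1)^{X_i}=0$ and $\sum_{j\ge1}(-1)^jjz^j=-z/(1+z)^2$. Multiplying this series by $(1+z)^{2ns}$ and taking the coefficient of $z^{ns}$ gives

$$\mathbb E[(-1)^SV]=-(n-1)\,\mathbb E[(-1)^SS_+]=(n-1)\,4^{-ns}\binom{2ns-2}{ns-1}\ge c\sqrt n. \tag{4}$$

Fix $\psi$ with $\int\psi=1$, and let $L\ge L_0$. Since $H(0)=(-1)^S$, Lemma 5(b) and Cauchy's estimate give $|w-(-1)^S|\le CQL_0/L$ whenever $V\ne0$. By Lemma 5(a),

$$\frac{CL}{\sqrt n}D\ge\Big|\mathbb E\Big[w\sum_ip_i\Big]\Big|\ge c\sqrt n-C\sqrt n\,\frac{L_0}L-o(1).$$

Taking $L$ to be a large constant multiple of $L_0$ yields $D\ge cn/L_0$.

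Now suppose that truthful utilities are at least $-B$, with $B$ finite. We may assume $D\le n$. Each $p_i$ is at most $d+B$, so

$$\sum_i|p_i|=2\sum_i(p_i)_+-\sum_ip_i\le2n(d+B)+n. \tag{5}$$

Thus $\sum_i|h_i|\le Cn(1+B)$. Also $w^0=(-1)^S+O(1/L)$ whenever $V\neq0$. Lemma 5(c) and (4) give, for any $L\ge1$,

$$\frac{CL}{\sqrt n}D\ge c\sqrt n-\frac{C\sqrt n}L-C\sqrt n\,(1+B)L^{1-2s}-o(1),$$

where the last term does not depend on $B$ or $L$. Taking $L$ to be a large constant multiple of $(1+B)^{1/(2s-1)}$ yields $D\ge cn(1+B)^{-1/(2s-1)}$. The two bounds together give $D\ge cn/L_*$. ∎

### 5.3 What the Mixed Difference Sees

Choose two reports for each source. The alternating sum of $\Omega$ over the resulting box of $2^n$ profiles is the mixed difference $\Delta_{[n]}\Omega$. Knowledge is *contested* if this sum is nonzero for some box. The sum annihilates all side-payments, so it certifies $D_n\ge2^{-n}|\Delta_{[n]}\Omega|$. No such certificate has the right order.

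**Proposition 6.** *For every box, $2^{-n}|\Delta_{[n]}\Omega|\le C\sqrt n$.*

*Proof.* Draw a uniform corner of the box, and let $\Delta_j$ be the difference between the two reports of source $j$. For every $j\ne1$,

$$2^{-n}|\Delta_{[n]}\Omega|\le n\,\mathbb E|\Delta_j\Delta_1F|.$$

This second difference is bounded. By Lemma 2, it vanishes unless source $j$ changes some margin $(A\sigma)_l$ that has absolute value at most $C$. Suppose $m_l\ge1$ sources change margin $l$. The Littlewood–Offord bound of Erdős (1945) says that a sum of $m_l$ nonzero integers with independent uniform signs takes any given value with probability $O(m_l^{-1/2})$. Therefore

$$\sum_{j\ne1}\mathbb E|\Delta_j\Delta_1F|\le C\sum_l\sqrt{m_l}\le C\sqrt n.$$

Averaging over $j$ finishes the proof. ∎

## 6. Escaping Impossibility: Matroid Responses

Suppose now that truthfulness is required only for whole facts. Each price can then move within an interval, and transfers need not have the Groves form. We determine when this freedom restores conservation. In this section a mechanism may also randomize among optimal responses, with valuations and transfers read in expectation.

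**Theorem 7 (Matroid Dichotomy).**

*(i) If $\mathcal R$ is the set of bases of a matroid, then for every $n$ a deterministic mechanism with zero transfers has all four properties.*

*(ii) Otherwise $s\ge2$. For every $\varepsilon>0$ and all sufficiently large $n$, every truthful and optimal mechanism has imbalance at least $n^{1-3/(4s)-\varepsilon}$. If participation is also required, the least imbalance is $\Theta(n)$.*

### 6.1 Proof III: Arbitrary Truthful Transfers

*Proof of (i).* Maximize $\langle\sigma+\beta,r\rangle$ and charge nothing. Only truthfulness needs proof.

Raise the weight of a fact $j$ continuously by one. The best response containing $j$ and the best response omitting $j$, when they exist, are unique and remain fixed. If the outcome changes, exactly these two tie at the crossing, so they are adjacent. Since $s=1$, the outcome gains $j$ and loses one other fact.

A source that knows $j$ weakly benefits from this change. A source that does not know $j$ weakly benefits from reversing it. So correcting a false report one fact at a time never lowers utility. ∎

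*Proof of (ii).* Use the random profile of Section 5.2. Put $\tau_i=-\sum_{j\ne i}X_j$, so that $S=X_i-\tau_i$.

**Step 1: The form of the transfers.** Fix $\theta_{-i}$. By truthfulness, two reports with the same outcome pay the same, and any two payments differ by at most $k$. Let $h_i(\theta_{-i})$ be the payment for reporting the set $r'$ if $\tau_i>-s$, and for reporting $r$ otherwise. These reports have $X_i=-s$ and $X_i=s$, respectively. Write $p_i=h_i+q_i$, so that $|q_i|\le k$.

On $\mathcal G_i$, the outcome is $r$ when $S>0$ and $r'$ when $S<0$. Hence, on that event,

$$q_i=f_i\,\mathbf 1_{S>0}\qquad\text{whenever }S\ne0,$$

for a price $f_i=f_i(\theta_{-i})$ that is zero when $|\tau_i|\ge s$. In particular, $\tilde q=\sum_iq_i\mathbf 1_{\mathcal G_i}$ vanishes unless $0\le S<2s$.

**Step 2: Prices at a tie.** Consider a profile in $\mathcal G_i$ with $S=0$ and $|X_i|<s$. Let $\lambda$ be the probability of $r$ at that profile, and put $\eta=\lambda X_i-q_i$. This is the utility of source $i$ relative to receiving $r'$ and paying $h_i$.

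The source cannot gain by forcing $r'$ or $r$, so $\eta\ge0$ and $\eta\ge X_i-f_i$. Types with values $X_i-1$ and $X_i+1$ cannot gain by imitating it, so $\eta-\lambda\le0$ and $\eta+\lambda\le X_i+1-f_i$. Together,

$$X_i-\lambda\le f_i\le X_i+1-\lambda. \tag{6}$$

**Step 3: A correlation that no prices can cancel.** For every integer $\tau$,

$$-\mathbb E\big[(-1)^{X_i-\tau}(X_i-\tau)_+^2\big]=\kappa\,\tau(s^2-\tau^2)\Pr(X_i=\tau),\qquad\kappa=\frac1{2s(2s-1)(s-1)}. \tag{7}$$

Indeed, $-\sum_{j\ge1}(-1)^jj^2z^j=z(1-z)/(1+z)^3$. So the left side is $4^{-s}$ times the coefficient of $z^{s-\tau}$ in $z(1-z)(1+z)^{2s-3}$, which is a polynomial because $s\ge2$. That coefficient is

$$\binom{2s-3}{s-\tau-1}-\binom{2s-3}{s-\tau-2}=\frac{\tau}{s-1}\binom{2s-2}{s-\tau-1},$$

and (7) follows. Conditioning the $i$-th term of $\tilde q$ on $\theta_{-i}$ and applying (7), we get

$$-\mathbb E\big[(-1)^SS^2\tilde q\big]=\kappa\,\mathbb E\Big[\mathbf 1_{S=0}\sum_i\mathbf 1_{\mathcal G_i}f_iX_i(s^2-X_i^2)\Big].$$

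By (6), every summand is nonnegative. On $\mathcal G$, their sum is at least $(1-\lambda)n_1+\lambda n_{-1}$. Both counts exceed $cn$ outside an event of exponentially small probability. By (3),

$$-\mathbb E\big[(-1)^SS^2\tilde q\big]\ge c\sqrt n. \tag{8}$$

**Step 4: Removing the side-payments.** Let $D$ be the imbalance. We may assume $\varepsilon\le1$. Put $L=n^{\varepsilon/4}L_0$, which is at most $n$, and put $M=\lceil12/\varepsilon\rceil$. Choose $\psi$ with

$$\int u^2\psi=2,\qquad\int u^j\psi=0\quad(0\le j<M,\ j\ne2).$$

This is possible because the moment functionals are linearly independent.

Since $s\ge2$, we have $\Pi(z)=1+O(z^4)$ near zero, so $H''(0)=-(-1)^SS^2$. For $|S|\le2s$, Lemma 5(b) bounds the Taylor remainder of $H$ and gives

$$L^2w=-(-1)^SS^2+O\big(QL^2(L_0/L)^M\big)=-(-1)^SS^2+O(Q/n).$$

The test $w$ annihilates each $h_i$. Replacing $\sum_iq_i$ by $\tilde q$ has an exponentially small effect. Hence (8) and Lemma 5(a) give

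$$\frac{CL^3}{\sqrt n}D\ge L^2\Big|\mathbb E\Big[w\sum_ip_i\Big]\Big|\ge c\sqrt n-o(1).$$

So $D\ge cn/L^3\ge n^{1-3/(4s)-\varepsilon}$ for large $n$.

**Step 5: Participation.** We may assume $D\le n$. Then (5) with $B=0$ gives $\sum_i|h_i|\le Cn$. Use the function $\psi$ chosen for $\varepsilon=1$, and let $L$ be a constant. For $|S|\le2s$ we have $L^2w^0=-(-1)^SS^2+O(1/L)$. By (8) and Lemma 5(c),

$$\frac{CL^3}{\sqrt n}D\ge c\sqrt n-\frac{C\sqrt n}L-C\sqrt n\,L^{3-2s}-o(1).$$

Since $s\ge2$, a large constant $L$ gives $D\ge cn$. The pivotal mechanism gives the matching upper bound $kn$. ∎

In case (i), knowledge is still contested for large $n$. If every mixed difference vanished, fixing one corner of the box would express $\Omega$ as a sum of side-payments, contrary to Theorem 1. There is no conflict with Karpowicz's theorem, because whole facts do not satisfy his richness hypothesis. Within our model and for large $n$, matroids are exactly the response spaces on which that hypothesis is needed.

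## 7. Discussion and Speculations

### 7.1 The Shape of the Response Space

The number of responses does not determine the exponent. The spanning trees of a graph form a matroid, however many there are. The perfect matchings of $K_{k,k}$, for $k\ge2$, have $s=k$, because the two matchings in a Hamiltonian cycle are adjacent. They therefore have the same exponent as just two disjoint responses of size $k$.

One may speculate that a system which assembles answers from interchangeable facts is easier to coordinate than one which chooses between whole narratives. Our theorems establish this only within the auction model and make no claim about trained transformers.

### 7.2 What Remains Open

We have not removed the logarithmic factor in Theorem 1 for more than two responses. For arbitrary truthful mechanisms without participation and with $s\ge2$, we place the exponent between $1-3/(4s)$ and $1-1/(4s)$ but do not determine it. Our lower bounds use equal accuracy to keep the random profile near a tie, and responses of unequal accuracy may obey a different law.

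## 8. Summary

For equally accurate responses, the longest edge of their convex hull fixes the growth of the conservation obstruction at $n^{1-1/(4s)+o(1)}$. Requiring participation raises it to order $n$. When knowledge consists of whole facts, all four properties can be recovered for large $n$ precisely when the responses form a matroid.
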